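# Tight Limits on Over-Investment in Contract-Based Photovoltaic Panel Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the capacity built under a contract-based panel market can depart from the social optimum in the distributed photovoltaic investment model of Davoudi, Qin, and Lin. Let $H>1$ be one plus the ratio of the largest solar premium to the lowest utility price. We show that the supremum of the ratio of contract-based to optimal capacity is always an integer $N(H)$. It equals 3 for $H\le4$, equals 4 for $4<H\le64$, and grows like $\ln H/\ln\ln H$. This bound and the strict forms of the two known capacity orderings are the only restrictions the model imposes: every positive triple of single-product, optimal, and contract-based capacities satisfying them occurs. For each premium distribution that is regular in Myerson's sense, the attainable ratios form exactly the interval $(0,2)$. With homogeneous operation periods and a flat generation density, the supremum is $\sqrt{1+\frac14\ln H}$ over all premium distributions with a given $H$, and $\pi/2$ over regular ones with unrestricted $H$.

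## I. Introduction

Photovoltaic (PV) output can be sold after it is produced, or the panels can be rented out beforehand. The two arrangements reward investors differently when consumers disagree about the value of solar energy. A real-time market sends scarce output to those who value it most. Under a rental contract, a consumer who wants more output on dark days must hold more panels on all days.

Davoudi, Qin, and Lin [1] recently analyzed the long-run effect of this difference. In their model, a product-differentiated real-time market supports the socially optimal capacity $c_{\rm opt}$. A single-product real-time market and a contract-based market support capacities $c_{\rm srt}$ and $c_{\rm cb}$ with

$$c_{\rm srt}\le c_{\rm opt},\qquad c_{\rm srt}\le c_{\rm cb}.$$

They also prove that $c_{\rm cb}$ exceeds $c_{\rm opt}$ to first order when premiums are small and the generation density is nearly flat. They note that no general ordering of these two capacities is available, and they argue that some over-investment may be useful under economies of scale.

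A market designer weighing this argument needs to know how large the excess can be, and whether any capacity beyond $c_{\rm srt}$ is assured. We therefore ask: *Which combinations of equilibrium capacities can this model produce, and how far can the comparison in [1] be strengthened?*

### A. Organization and Contributions

We first recall the model (Section II) and characterize all attainable capacities (Section III). We then restrict the premium and generation distributions (Section IV) and give numerical illustrations (Section V). Proofs are in the appendices.

Our contributions are as follows.

(a) We prove that $c_{\rm cb}<N(H)\,c_{\rm opt}$ for an explicit integer-valued function $N$ of the spread $H$ of consumers' willingness to pay. The bound allows time-varying loads, prices, and generation.

(b) We prove a converse: every positive triple with $c_{\rm srt}<c_{\rm opt}$ and $c_{\rm srt}<c_{\rm cb}<N(H)\,c_{\rm opt}$ arises in an instance with spread $H$ that satisfies the standing assumptions of [1].

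(c) We find the exact worst case under Myerson regularity of premiums, under a flat generation density, and under both. Table I collects the results.

**Table I.** Exact supremum of $c_{\rm cb}/c_{\rm opt}$. Throughout, $\pi$ without a subscript is the circle constant.

| Generation | All premium distributions with spread $H$ | Regular premium distributions, unrestricted spread |
|---|---|---|
| Arbitrary | $N(H)$ | $2$ |
| Flat density, homogeneous periods | $\sqrt{1+\frac14\ln H}$ | $\pi/2$ |

### B. Related Literature

Several studies connect market design with distributed investment. The panel rental contract in [1] follows [2]. Sharing and rental markets are examined in [3], [4], where the resulting adoption levels are compared numerically. In [5], a capacity-price game among renewable producers is shown to have a socially optimal equilibrium. The recent work [6] characterizes a single prosumer's investment under net metering. Serving consumers in order of value when supply is random, as the optimum does here, is the idea behind priority service [7].

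We also borrow from mechanism design. Regularity is due to Myerson [8], and its reading as concavity of a revenue curve is due to Bulow and Roberts [9]. Worst-case examples with widely separated scales, and a sharp contrast between regular and irregular distributions, are familiar from approximate pricing; see, e.g., [10].

The closest work is [1], from which we take the model and the equilibrium equations. To our knowledge, no worst-case bound on $c_{\rm cb}/c_{\rm opt}$ has appeared there or elsewhere.

## II. Investment Model

### A. Model Elements

There are $T$ operation periods. Period $t$ has an inelastic load $L_t>0$, a utility price $\pi_{{\rm u}_t}>0$, and random generation $G_t$ per unit of panel capacity. The density of $G_t$ is continuous on its support $[0,\bar g_t]$ and positive on $(0,\bar g_t)$. We call an instance *homogeneous* if it has one representative period, and we then omit $t$.

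The load is shared equally by a unit mass of buyers. Each buyer values solar energy above utility energy by a *solar premium*. Premiums have an atomless distribution $F_V$ on $[0,\bar v]$, with $\bar v>0$. We assume that $F_V$ is differentiable on $[0,\bar v]$ with derivative bounded away from zero. The buyer of *rank* $q\in[0,1]$ has premium $v(q):=F_V^{-1}(1-q)$. Thus $v$ is continuous and decreases strictly from $\bar v$ to $0$. Put

$$\pi_{\min}:=\min_t\pi_{{\rm u}_t},\qquad w(q):=\pi_{\min}+v(q).$$

**Definition 1 (Spread).** The spread of an instance is $H:=w(0)/w(1)=1+\bar v/\pi_{\min}$.

Investors are infinitesimal and enter until profit is zero; the pool of potential investors is never exhausted. Let $p>0$ be the cost of one unit of capacity, amortized over the $T$ periods. In the notation of [1], $p=\pi_0T/\widetilde T$. As in [1], we assume

$$p<\sum_t\pi_{{\rm u}_t}\,\mathbb E[G_t].\tag{1}$$

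An *instance* is any choice of data satisfying these assumptions.

### B. Equilibrium Capacities

We use the following characterization [1, Lemma 4, Propositions 1 and 2, Section VI-A]. Let $\mu_t(d):=\mathbb E[G_t\mathbb 1\{dG_t\le L_t\}]$. In the long-run equilibrium of the contract-based market, the buyer of rank $q$ rents the capacity $d(q)$ that solves

$$\sum_t\big(\pi_{{\rm u}_t}+v(q)\big)\,\mu_t(d(q))=p.\tag{2}$$

The contract-based and single-product capacities are

$$c_{\rm cb}=\int_0^1d(q)\,{\rm d}q,\qquad c_{\rm srt}=d(1).\tag{3}$$

The socially optimal capacity $c_{\rm opt}$, which is also the product-differentiated equilibrium capacity, is the unique solution $c$ of

$$\sum_t\mathbb E\Big[\big(\pi_{{\rm u}_t}+v(cG_t/L_t)\big)\,G_t\,\mathbb 1\{cG_t\le L_t\}\Big]=p.\tag{4}$$

Our proofs use nothing from [1] beyond (2)–(4).

## III. Attainable Equilibrium Capacities

### A. Relating the Two Markets

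To compare (2) with (4), we measure generation by the fraction of load that the optimal capacity would cover. For $z>0$, define

$$M(z):=\sum_t\mu_t(c_{\rm opt}/z),$$

and let $M(0):=0$. This is the expected output per unit of capacity from states in which that fraction is at most $z$. Also define

$$\phi(q):=\frac{c_{\rm opt}}{d(q)},\qquad b:=\int_0^1w\,{\rm d}M>0.$$

By (3), the ratio of interest is

$$\frac{c_{\rm cb}}{c_{\rm opt}}=\int_0^1\frac{{\rm d}q}{\phi(q)}.\tag{5}$$

**Lemma 1 (Restrictions on individual rentals).** In every instance:

1. $\phi$ is positive, continuous, and strictly increasing on $[0,1]$.
2. If $\phi(q)\le1$, then $M(\phi(q))\ge b/w(q)$.
3. $\phi(q)>q$ for all $q\in[0,1]$, and $\phi(0)<1$.

Iterating $\phi$ from $0$ divides the buyers into consecutive groups. By (5), each group rents less than $c_{\rm opt}$ in total. Bounding over-investment thus reduces to counting groups, and part 2 of the lemma limits their number.

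### B. Threshold Spreads

The spread needed to support $n$ groups is given by a finite-dimensional problem.

**Definition 2 (Threshold spreads).** For $a\in(0,1)^m$, let

$$\Phi(a):=\sum_{k=1}^ma_k-\sum_{k=1}^{m-1}a_ka_{k+1}.$$

For $n\ge3$ and $H>1$, let

$$H_n:=\inf\Big\{\frac1{a_1\cdots a_{n-1}}:\ a\in(0,1)^{n-1},\ \Phi(a)<1\Big\},$$

$$N(H):=\max\{n\ge3:\ H_n<H\}.$$

The next result shows that $N$ is well defined and evaluates it.

**Proposition 1 (Values of the thresholds).** We have

$$H_3=1,\qquad H_4=4,\qquad H_5=64,\qquad H_6=27(17+12\sqrt2)\approx917.2.$$

For every $n\ge3$,

$$(n-2)^{n-2}\le H_n\le(n-2)^{n-1}.\tag{6}$$

Consequently, $N(H)$ equals $3$ on $(1,4]$, $4$ on $(4,64]$, and $5$ on $(64,H_6]$. Moreover, $N(H)\sim\ln H/\ln\ln H$ as $H\to\infty$.

### C. Analytical Characterization of Attainable Capacities

We can now state the main result.

**Theorem 1 (Attainable capacities).** Fix $H>1$.

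1. *Necessity*: Every instance with spread $H$ satisfies
$$c_{\rm srt}<c_{\rm opt}\qquad\text{and}\qquad c_{\rm srt}<c_{\rm cb}<N(H)\,c_{\rm opt}.\tag{7}$$
2. *Sufficiency*: Any three positive numbers satisfying (7) are the capacities of a homogeneous instance with spread $H$ whose premium and generation densities are smooth on their supports.

In particular, the attainable values of $c_{\rm cb}/c_{\rm opt}$ form the interval $(0,N(H))$.

Theorem 1 shows exactly how far the general comparison in [1] can be improved. With nonzero premiums, its two inequalities become strict and one upper bound can be added. Nothing further follows from the standing assumptions and the value of $H$.

The worst case does not disappear as the premium cap shrinks. All three capacities coincide when premiums are zero [1]. Yet premiums capped at 1% of the utility price permit the same factor of 3 as premiums capped at 300% of it.

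The contract-based market also guarantees no positive fraction of the optimal capacity. For every $H>1$, it can build almost as little as the single-product market while $c_{\rm opt}$ is arbitrarily larger than both.

**Remark 1 (Risk-averse investors).** In the conditional value-at-risk extension of [1], neither $c_{\rm cb}$ nor $c_{\rm opt}$ depends on the degree of risk aversion [1, Section VI-B]. All our statements about $c_{\rm cb}/c_{\rm opt}$ therefore hold there as well.

## IV. Extensions

The extremal instances in Theorem 1 choose the premium and generation distributions together. We now restrict each in turn.

### A. Regular Premium Distributions

**Definition 3 (Regularity).** A premium distribution is regular if $q\mapsto q\,v(q)$ is concave on $[0,1]$.

Every distribution with a nondecreasing hazard rate is regular. This includes the uniform distribution and the truncated exponential distribution fitted in [1].

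**Theorem 2 (Attainable capacities under regular premiums).**

1. *Necessity*: Every instance with a regular premium distribution satisfies $c_{\rm cb}<2c_{\rm opt}$, whatever its spread.
2. *Sufficiency*: Fix any premium distribution, regular or not, and any utility price. Any three positive numbers with $c_{\rm srt}<c_{\rm opt}$ and $c_{\rm srt}<c_{\rm cb}<2c_{\rm opt}$ are the capacities of a homogeneous instance with these premiums and this price.

Thus all regular distributions have the same set of attainable capacities. Once regularity is known, further information about premiums alone cannot tighten the comparison.

The factor 2 also governs the small-premium regime of [1], in which a fixed baseline distribution is scaled down.

**Proposition 2 (Small solar premium).** Fix $\pi_{\min}$ and a baseline premium distribution, not necessarily regular, with rank function $\tilde v$. The supremum of $c_{\rm cb}/c_{\rm opt}$ over instances with $v=\epsilon\tilde v$ tends to $2$ as $\epsilon\downarrow0$.

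The small-premium limit therefore depends on what is held fixed. The ratio tends to 1 if all other data are fixed [1]. Its worst case tends to 2 if only the utility price and the shape of the premium distribution are fixed, and it equals 3 if that shape may vary too.

### B. Flat Generation Densities

The over-investment result of [1] for homogeneous instances assumes that, for some $\rho>0$ and small $\delta$, the generation density satisfies

$$(1-\delta)\rho\le f_G(g)\le(1+\delta)\rho,\qquad 0\le g\le L/c_{\rm srt}.\tag{8}$$

Under this condition, we can bound over-investment for premiums of any size.

**Theorem 3 (Over-investment under flat generation).** Consider a homogeneous instance satisfying (8) with $0\le\delta<1$, and let $\kappa:=\sqrt{(1+\delta)/(1-\delta)}$.

1. *General premiums*: $c_{\rm cb}/c_{\rm opt}\le\kappa\sqrt{1+\frac14\ln H}$.
2. *Regular premiums*: If the premium distribution is regular, then also $c_{\rm cb}/c_{\rm opt}\le\kappa\,\pi/2$.

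For $\delta=0$, the first bound is the exact supremum for each $H>1$. The second is the exact supremum over regular distributions of unrestricted spread.

An exactly flat density thus removes the jump at $H=1$, although the worst case remains unbounded as $H$ grows. Regularity gives a bound independent of $H$ but leaves a jump at $H=1$.

## V. Numerical Illustrations

### A. How the Factor 3 Arises

The following discrete example shows the mechanism. It lies on the boundary of the model; Appendix A constructs smooth instances that satisfy all the assumptions.

Let $L=\pi_{\rm u}=1$. There are three groups of buyers, with willingness to pay $1.2$, $1.1$, and $1$, and cumulative sizes $10^{-4}$, $10^{-2}$, and $1$. Generation takes the values $10^{-4}$, $10^{-2}$, and $1$. Choose their probabilities and $p$ so that their cumulative contributions to $\mathbb E[G]$ are $p/1.2$, $p/1.1$, and $p$.

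With ties broken toward larger rentals, buyers in the three groups rent $10^4$, $10^2$, and $1$ units each. Hence $c_{\rm cb}=1+0.99+0.99=2.98$.

At any capacity above $1$, the real-time prices in the three states are at most $1.1$, $1$, and $0$. Revenue per unit of capacity is then at most

$$\Big(\frac{1.1}{1.2}+\frac1{1.1}-\frac1{1.2}\Big)p\approx0.992\,p<p,$$

so $c_{\rm opt}\le1$. Under contracts, each group rents about one unit of aggregate capacity to cover its load in a different generation state. The real-time market uses a single unit for all three purposes.

### B. The Calibrated Case Study

The San Francisco calibration in [1] has $\bar v=20.27$ and $\pi_{\min}=47.26$ cents per kWh, so $H\approx1.43$. Theorem 1 gives a ratio below 3 for every premium distribution with this cap, even if premiums are scaled up by a factor of 6.9. For the fitted distribution, Theorem 2 gives a ratio below 2 at every scale. The capacities reported in [1] have ratio $1.466/1.444\approx1.015$.

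**Remark 2 (Scope of the worst-case instances).** The extremal instances for Theorems 1 and 2 concentrate generation near widely separated levels and are not meant to resemble measured irradiance. They show that small, exponentially distributed premiums cannot by themselves explain the small gap observed in [1]. Any such explanation must also use the generation data.

## VI. Concluding Remarks

We have characterized the equilibrium capacities attainable in the model of [1]. Worst-case over-investment under panel contracts is an integer-valued step function of the spread, and regular premiums reduce it to 2. Under-investment can be arbitrarily severe for every premium distribution.

Our bounds concern capacity under inelastic demand and constant unit cost. Extending them to price-responsive demand, or to costs that fall with deployment, remains open. It would also be useful to find the exact constants for classes of generation distributions fitted to irradiance data.

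## References

[1] M. Davoudi, J. Qin, and X. Lin, "Market-driven equilibria for distributed photovoltaic panel investment," arXiv:2509.07203.

[2] P. Ju, X. Lin, and J. Huang, "Distribution-level markets under high renewable energy penetration," in *Proc. ACM e-Energy*, 2022.

[3] R. Henriquez-Auba, P. Hidalgo-Gonzalez, P. Pauli, D. Kalathil, D. S. Callaway, and K. Poolla, "Sharing economy and optimal investment decisions for distributed solar generation," *Applied Energy*, vol. 294, 2021.

[4] S. Patel and R. Rajagopal, "Peer to peer sharing of distributed energy resources," arXiv:1808.07839.

[5] P. Li, S. Sekar, and B. Zhang, "A capacity-price game for uncertain renewables resources," arXiv:1804.06496.

[6] N. Engelman Lado, A. Alahmed, A. Botterud, and S. Amin, "Optimal solar investment and operation under asymmetric net metering," arXiv:2602.02284.

[7] H.-P. Chao and R. Wilson, "Priority service: Pricing, investment, and market organization," *American Economic Review*, vol. 77, no. 5, 1987.

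[8] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, no. 1, 1981.

[9] J. Bulow and J. Roberts, "The simple economics of optimal auctions," *Journal of Political Economy*, vol. 97, no. 5, 1989.

[10] S. Alaei, J. Hartline, R. Niazadeh, E. Pountourakis, and Y. Yuan, "Optimal auctions vs. anonymous pricing," *Games and Economic Behavior*, vol. 118, 2019.

## Appendix A: Proofs for Section III

### A. Proof of Lemma 1

Let $K(z):=\sum_t(\pi_{{\rm u}_t}-\pi_{\min})\,\mu_t(c_{\rm opt}/z)$, with $K(0):=0$. Equations (2) and (4) become

$$K(\phi(q))+w(q)M(\phi(q))=p=K(1)+b.\tag{9}$$

Put $\bar z:=\max_tc_{\rm opt}\bar g_t/L_t$. Both $K$ and $M$ are continuous, nondecreasing, and constant beyond $\bar z$. Moreover, $M$ is strictly increasing on $[0,\bar z]$.

*Part 1.* By (1), $K(\bar z)+w(q)M(\bar z)>p$, so $\phi(q)\in(0,\bar z)$. By (9), $z=\phi(q)$ solves $(p-K(z))/M(z)=w(q)$. The left side is continuous, and it is strictly decreasing on the subinterval of $(0,\bar z)$ where it is positive. Since $w$ is positive, continuous, and strictly decreasing, $\phi$ is continuous and strictly increasing.

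*Part 2.* If $\phi(q)\le1$, then $K(\phi(q))\le K(1)$. The claim follows from (9).

*Part 3.* Suppose that $\phi(q)\le q$. Then $w(z)>w(q)$ for all $z<\phi(q)$, so

$$w(q)M(\phi(q))<\int_0^{\phi(q)}w\,{\rm d}M\le b.$$

This contradicts part 2. Finally, if $\phi(0)\ge1$, then $p\ge K(1)+w(0)M(1)>K(1)+b$, contradicting (9). ∎

### B. Proof of Proposition 1

Write $m=n-1$. If all $a_k$ equal $x$, then

$$1-\Phi(a)=(1-x)\big(1-(m-1)x\big).$$

Letting $x\uparrow1/(m-1)$ gives the upper bound in (6).

For the lower bound, let $a_j$ be a largest coordinate of $a$. In each product $a_ka_{k+1}$, bound the factor whose index is nearer to $j$ by $a_j$. Each index other than $j$ then remains exactly once, so

$$\Phi(a)\ge a_j+(1-a_j)\sum_{k\ne j}a_k.$$

Hence $\Phi(a)<1$ implies $\sum_{k\ne j}a_k<1$. The arithmetic-geometric mean inequality gives $a_1\cdots a_m<(m-1)^{-(m-1)}$, which proves (6).

By (6), $H_3=1$ and $H_n$ increases strictly to infinity. For $N=N(H)$, we obtain

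$$(N-2)^{N-2}<H\le(N-1)^N.$$

Thus $\ln H\sim N\ln N$, and so $N\sim\ln H/\ln\ln H$.

For the remaining values, write $\bar a_k:=1-a_k$.

*Case $n=4$.* Here $1-\Phi=\bar a_2(1-a_1-a_3)$. The supremum of $a_1a_2a_3$ is therefore $1/4$.

*Case $n=5$.* Here $1-\Phi=\bar a_2\bar a_3-a_1\bar a_2-a_4\bar a_3$. For fixed $a_2,a_3$, the supremum of $a_1a_4$ is $\bar a_2\bar a_3/4$. The maximum of $a_2\bar a_2a_3\bar a_3/4$ is $1/64$.

*Case $n=6$.* Here $1-\Phi=\bar a_3(1-a_2-a_4)-a_1\bar a_2-a_5\bar a_4$, so feasibility requires $a_2+a_4<1$. Taking the supremum of the product over $a_1,a_5$ leaves

$$\frac{a_3\bar a_3^{\,2}}4\cdot\frac{a_2a_4(1-a_2-a_4)^2}{\bar a_2\bar a_4}.$$

The first factor has maximum $1/27$. For fixed $a_2+a_4$, the second factor increases with $a_2a_4$, so we may take $a_2=a_4=x<1/2$. It then equals the square of

$$\frac{x(1-2x)}{1-x}=3-2(1-x)-\frac1{1-x},$$

whose maximum is $3-2\sqrt2$. Hence $H_6=27(3-2\sqrt2)^{-2}=27(17+12\sqrt2)$. ∎

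### C. Proof of Theorem 1: Necessity

By Lemma 1, $\phi(1)>1$ and $d$ is strictly decreasing. With (3), these facts give $c_{\rm srt}<c_{\rm opt}$ and $c_{\rm srt}<c_{\rm cb}$.

Set $q_0:=0$, and let $q_{k+1}:=\phi(q_k)$ as long as $q_k<1$. The function $\phi(q)-q$ has a positive minimum on $[0,1]$. Hence there is a first index $n$ with $q_n\ge1$. Since $\phi(q)>q_{k+1}$ for $q>q_k$, equation (5) gives

$$\frac{c_{\rm cb}}{c_{\rm opt}}=\sum_{k=0}^{n-1}\int_{q_k}^{\min\{q_{k+1},1\}}\frac{{\rm d}q}{\phi(q)}<\sum_{k=0}^{n-1}\frac{q_{k+1}-q_k}{q_{k+1}}\le n.$$

It remains to show that $n\le N(H)$. As $N(H)\ge3$, we may assume $n\ge4$.

Let $m=n-1$. For $0\le k\le m$, put $w_k:=w(q_k)$ and $M_k:=M(q_k)$. For $1\le k\le m$, put $a_k:=w_k/w_{k-1}\in(0,1)$. For these $k$ we have $\phi(q_{k-1})=q_k<1$, so Lemma 1 gives $M_k\ge b/w_{k-1}$. Since $w$ is strictly decreasing and $M_1>0$,

$$
\begin{aligned}
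b&>\sum_{k=1}^mw_k(M_k-M_{k-1})\\
&=\sum_{k=1}^{m-1}(w_k-w_{k+1})M_k+w_mM_m\\
&\ge b\Big[\sum_{k=1}^{m-1}(a_k-a_ka_{k+1})+a_m\Big]=b\,\Phi(a).
\end{aligned}
$$

Thus $\Phi(a)<1$. Because $q_m<1$,

$$H_n\le\frac1{a_1\cdots a_m}=\frac{w_0}{w_m}<H.$$

Hence $n\le N(H)$. ∎

### D. Proof of Theorem 1: Sufficiency

We first describe a convex family of homogeneous instances with prescribed $c_{\rm srt}$ and $c_{\rm opt}$. We then vary $c_{\rm cb}$ within this family.

Choose the monetary unit so that $\pi_{\rm u}=1$. Multiplying $L$ by a constant multiplies all three capacities by that constant. It therefore suffices to take $L=1$ and to realize the triples with $c_{\rm opt}=1$ and $c_{\rm srt}=s\in(0,1)$.

Fix a premium distribution, and hence $w$, with $w(1)=1$. For a positive smooth function $f$ on $[0,2/s]$, let $M_f(z):=\int_0^zg f(g)\,{\rm d}g$. Let $\mathcal F_s$ be the set of such $f$ with

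$$M_f(1/s)=1,\qquad\int_0^1w\,{\rm d}M_f=1.\tag{10}$$

Each $f\in\mathcal F_s$ defines an instance through $f_G=f/Z$ and $p=1/Z$, where $Z=\int_0^{2/s}f$. Condition (1) holds because $M_f(2/s)>1$. Equations (2)–(4) give

$$c_{\rm srt}=s,\qquad c_{\rm opt}=1,\qquad d(q)=\frac1{M_f^{-1}(1/w(q))}.$$

The next lemma lets us prescribe the rentals at finitely many ranks.

**Lemma 2 (Prescribing rentals).** Let $0\le r_1<\dots<r_\ell=1$ and $0<z_1<\dots<z_\ell=1/s$, with $z_m<1<z_{m+1}$ for some $1\le m<\ell$. Put $\beta_0:=0$ and $\beta_k:=1/w(r_k)$ for $k\ge1$. If

$$\sum_{k=1}^mw(z_k)(\beta_k-\beta_{k-1})<1,\tag{11}$$

then some $f\in\mathcal F_s$ has $d(r_k)=1/z_k$ for all $k$.

*Proof.* Let $z_0:=0$, and note that $\beta_0<\dots<\beta_\ell=1$. For small $\tau>0$, form $f$ by adding to the constant $\tau$ one smooth nonnegative bump supported inside each interval $(z_{k-1},z_k)$. Scale the bumps so that $M_f(z_k)=\beta_k$ for all $k$.

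Let $f^+$ be such a function with each bump supported within $\tau$ of the right endpoint of its interval. Let $f^-$ be one with each bump supported within $\tau$ of the left endpoint.

As $\tau\downarrow0$, the integral $\int_0^1w\,{\rm d}M_{f^+}$ tends to the left side of (11), which is below $1$. The integral $\int_0^1w\,{\rm d}M_{f^-}$ tends to

$$\sum_{k=1}^{m+1}w(z_{k-1})(\beta_k-\beta_{k-1}).$$

This sum exceeds $1$, since its first term is $w(0)/w(r_1)\ge1$ and its other terms are positive.

For small $\tau$, some convex combination $f$ of $f^+$ and $f^-$ therefore has $\int_0^1w\,{\rm d}M_f=1$. It retains the values $M_f(z_k)=\beta_k$. Hence $f\in\mathcal F_s$ and $d(r_k)=1/z_k$. ∎

Let $\mathcal C_s$ be the set of values of $c_{\rm cb}$ obtained from $\mathcal F_s$. Below, $0<\eta<\min\{1/3,\,1/s-1\}$.

*Step 1: For every premium distribution, $\mathcal C_s$ is an interval.* The constraints (10) are linear, so $\mathcal F_s$ is convex. Along a segment in $\mathcal F_s$, each $M_f^{-1}(1/w(q))$ varies continuously and stays between its values at the two endpoints. The rentals are thus bounded by the larger endpoint value of $d(0)$. By dominated convergence, $c_{\rm cb}$ is continuous along the segment.

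*Step 2: For every premium distribution, $\inf\mathcal C_s=s$.* Apply Lemma 2 to the pairs

$$(r_k,z_k)=(0,\eta),\quad(\eta^2,\tfrac12),\quad(\eta,\tfrac1s-\eta),\quad(1,\tfrac1s).$$

Here $m=2$, and the left side of (11) is at most $w(\eta)\beta_2=w(\eta)/w(\eta^2)<1$. Since $d$ is decreasing, the resulting instance has

$$s<c_{\rm cb}\le\frac{\eta^2}{\eta}+2\eta+\frac1{1/s-\eta}.$$

The right side tends to $s$ as $\eta\downarrow0$.

*Step 3: A pattern with $n$ groups.* For $n\ge2$ and $m=n-1$, take

$$z_k=\eta^{\,n-k},\qquad r_k=(1-\eta)z_k\qquad(1\le k\le m).$$

Complete the list with $(r_n,z_n)=(1-\eta,1+\eta)$ and $(r_{n+1},z_{n+1})=(1,1/s)$. If (11) holds for these pairs, Lemma 2 gives an instance with

$$c_{\rm cb}\ge\sum_{k=1}^n\frac{r_k-r_{k-1}}{z_k}\ge m(1-2\eta)+\frac{1-2\eta}{1+\eta}\ge n(1-3\eta),\tag{12}$$

where $r_0:=0$.

*Step 4: Premiums that support $n=N(H)$ groups.* Since $H_n<H$, there is $a\in(0,1)^m$ with $\Phi(a)<1$ and $a_1\cdots a_m>1/H$. We can thus choose $\theta_0>\dots>\theta_m$ in $(1,H)$ with $\theta_k/\theta_{k-1}=a_k$. Take $\gamma>0$ smaller than $1-\Phi(a)$ and smaller than every gap $\theta_{k-1}-\theta_k$.

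The points of Step 3 satisfy $0<r_1<z_1<r_2<\dots<r_m<z_m<1$. Prescribe

$$w(0)=H,\qquad w(r_k)=\theta_{k-1},\qquad w(z_k)=\theta_k+\gamma,\qquad w(1)=1,$$

for $1\le k\le m$. These values decrease strictly along the points, so they have a smooth interpolant with $w'<0$ on $[0,1]$. The interpolant defines a premium distribution with a smooth positive density and spread $H$.

For this distribution, $\beta_k=1/\theta_{k-1}$ for $1\le k\le m$. The left side of (11) equals

$$\sum_{k=1}^m(\theta_k+\gamma)(\beta_k-\beta_{k-1})=\Phi(a)+\gamma\beta_m<1.$$

Hence (12) holds. By Steps 1 and 2, $\mathcal C_s$ contains every number strictly between $s$ and $n(1-3\eta)$. Any target value in $(s,N(H))$ lies in this range once $\eta$ is small enough. ∎

## Appendix B: Proofs for Section IV

By Lemma 1, there is a unique $q^*\in(0,1)$ with $\phi(q^*)=1$. The buyers of rank below $q^*$ are those who rent more than $c_{\rm opt}$ each.

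### A. Proof of Theorem 2

*Sufficiency.* Take $n=2$ in Step 3 of Appendix A-D. Condition (11) becomes $w(z_1)/w(r_1)<1$, which holds for every premium distribution because $r_1<z_1$. By (12) and Steps 1 and 2, letting $\eta\downarrow0$ shows that $\mathcal C_s\supseteq(s,2)$.

*Necessity.* Define

$$u(q):=\max\{1/\phi(q)-1,\,0\},\qquad A:=\int_0^1u(q)\,{\rm d}q>0.$$

The function $u$ is continuous and nonincreasing, and it vanishes exactly on $[q^*,1]$. By (5), $c_{\rm cb}/c_{\rm opt}\le1+A$. It suffices to prove $A<1$.

Let $W(0):=0$ and $W(x):=w(1/(1+x))$ for $x>0$. By regularity, $R(q):=q\,w(q)$ is concave. Its perspective $yR(1/y)=w(1/y)$ is therefore concave for $y\ge1$. Lowering the value at the left endpoint preserves concavity, so $W$ is concave on $[0,\infty)$.

Let $\sigma$ be the measure on $[0,1]$ with $\sigma([0,q])=1/w(q)$. It has an atom at $0$. We bound $\int W(u)\,{\rm d}\sigma$ from both sides.

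For $y\ge0$, define the sets

$$I_y:=\{q<q^*:w(\phi(q))>y\},\qquad J_y:=\{z\in[0,1]:w(z)>y\}.$$

Each is empty or an interval starting at $0$, and $I_y=\{q:W(u(q))>y\}$. If $q\in I_y$, then $[0,\phi(q)]\subseteq J_y$. Lemma 1 then gives

$$\sigma([0,q])\le\frac{M(\phi(q))}{b}\le\frac1b\int_{J_y}{\rm d}M.$$

Taking the supremum over $q\in I_y$ and integrating over $y$ yields

$$\int W(u)\,{\rm d}\sigma\le\frac1b\int_0^1w\,{\rm d}M=1.\tag{13}$$

Next, let $\lambda({\rm d}r):=-r\,{\rm d}u(r)/A$. Integration by parts shows that $\lambda$ is a probability measure on $(0,q^*]$. Moreover,

$$u(q)=\int\frac Ar\,\mathbb 1\{q\le r\}\,\lambda({\rm d}r).$$

Jensen's inequality and $W(0)=0$ give

$$W(u(q))\ge\int W(A/r)\,\mathbb 1\{q\le r\}\,\lambda({\rm d}r).$$

The jump of $W$ at $0$ causes no difficulty: $W$ has a supporting line at $u(q)$ when $u(q)>0$, and both sides vanish when $u(q)=0$. Integrating against $\sigma$ and using (13), we obtain

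$$1\ge\int\frac{w\big(r/(r+A)\big)}{w(r)}\,\lambda({\rm d}r).$$

If $A\ge1$, then $r/(r+A)<r$ for every $r>0$. The integrand would then exceed $1$ everywhere, a contradiction. Hence $A<1$. ∎

### B. Proof of Proposition 2

By Theorem 2, the supremum is at least $2$ for every $\epsilon>0$. For the upper bound, put $z:=\phi(0)<1$. Since $\phi\ge z$ on $[0,q^*]$ and $\phi\ge1$ on $[q^*,1]$, equation (5) gives

$$c_{\rm cb}/c_{\rm opt}\le1+q^*/z.\tag{14}$$

Applying part 2 of Lemma 1 at ranks $0$ and $q^*$ yields

$$b\ge v(z)M(z)+\pi_{\min}M(1)\ge b\Big(\frac{v(z)}{w(0)}+\frac{\pi_{\min}}{w(q^*)}\Big).$$

Using $w(0)=\pi_{\min}+\bar v$, this rearranges to

$$\bar v-v(q^*)\le\frac{w(q^*)}{\pi_{\min}}\big(\bar v-v(z)\big)\le H\big(\bar v-v(z)\big).\tag{15}$$

Let $\Gamma(x)$ be the fraction of buyers whose baseline premium is at least $\tilde v(0)-x$. For $x:=\tilde v(0)-\tilde v(z)$, we have $z=\Gamma(x)$, and (15) gives $q^*\le\Gamma(Hx)$. By (14),

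$$\frac{c_{\rm cb}}{c_{\rm opt}}\le1+\sup_{0<x\le\tilde v(0)}\frac{\Gamma(Hx)}{\Gamma(x)}.$$

The baseline distribution function has a finite positive derivative at its upper endpoint. Hence $\Gamma(x)/x$ extends to a positive continuous function on $[0,\infty)$. As $\epsilon\downarrow0$, we have $H=1+\epsilon\tilde v(0)/\pi_{\min}\to1$. By uniform continuity on compact intervals, the last supremum tends to $1$. ∎

### C. Proof of Theorem 3

Normalize $\pi_{\rm u}=1$. Both $d(q)$ and $c_{\rm opt}$ are at least $c_{\rm srt}$, so (8) covers the integrals in (2) and (4). These equations give

$$p\le\frac{(1+\delta)\rho L^2\,w(q)}{2\,d(q)^2},\qquad p\ge\frac{(1-\delta)\rho L^2}{c_{\rm opt}^2}\int_0^1q\,w(q)\,{\rm d}q.$$

Therefore

$$\frac{c_{\rm cb}}{c_{\rm opt}}\le\kappa\,\Lambda(w),\qquad\Lambda(w):=\frac{\int_0^1\sqrt{w(q)}\,{\rm d}q}{\big(2\int_0^1q\,w(q)\,{\rm d}q\big)^{1/2}},$$

with equality when $\delta=0$. A uniform $G$ and any $p$ satisfying (1) give $\delta=0$ for every premium distribution. It remains to maximize $\Lambda$.

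*General premiums.* For $1\le y\le\sqrt H$, let $S(y)$ be the length of the initial interval $\{q:\sqrt{w(q)}>y\}$. Integrating over level sets gives

$$\int_0^1\sqrt w\,{\rm d}q=1+\int_1^{\sqrt H}S\,{\rm d}y,\qquad2\int_0^1q\,w\,{\rm d}q=1+\int_1^{\sqrt H}2yS^2\,{\rm d}y.$$

By the Cauchy–Schwarz inequality,

$$\Big(1+\int_1^{\sqrt H}S\,{\rm d}y\Big)^2\le\Big(1+\int_1^{\sqrt H}2yS^2\,{\rm d}y\Big)\Big(1+\int_1^{\sqrt H}\frac{{\rm d}y}{2y}\Big).$$

Thus $\Lambda^2\le1+\frac14\ln H$, and the inequality above is an equality for $S(y)=1/(2y)$.

Every smooth $S$ with $S'<0$, $S(1)=1$, and $S(\sqrt H)=0$ defines an admissible premium distribution with spread $H$. Such functions can converge pointwise to $1/(2y)$ on $(1,\sqrt H)$. By bounded convergence, the bound is the supremum.

*Regular premiums.* Let $R(q)=q\,w(q)$, which is concave. By the Cauchy–Schwarz inequality,

$$\Big(\int_0^1\sqrt{\frac{R(q)}q}\,{\rm d}q\Big)^2\le\int_0^1\sqrt{\frac{1-q}q}\,{\rm d}q\ \int_0^1\frac{R(q)\,{\rm d}q}{\sqrt{q(1-q)}}.\tag{16}$$

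The first factor on the right equals $\pi/2$.

To bound the second factor, let $h(q):=1/\sqrt{q(1-q)}-\pi$. This function has integral zero and is symmetric about $1/2$. It therefore integrates to zero against every affine function. It is negative between its two zeros and positive outside them.

Let $R_0$ be the affine function that agrees with $R$ at these zeros. By concavity, $R-R_0$ is nonnegative between the zeros and nonpositive outside them. Hence

$$\int_0^1Rh\,{\rm d}q=\int_0^1(R-R_0)h\,{\rm d}q\le0.$$

The second factor in (16) is thus at most $\pi\int_0^1R\,{\rm d}q$. It follows that $\Lambda^2\le\pi^2/4$.

For tightness, take $0<\eta<1$ and

$$v_\eta(q):=\frac{1-q}{\eta(q+\eta)},\qquad w_\eta:=1+v_\eta.$$

This distribution is admissible. It is regular because $(q\,v_\eta)''=-2(1+\eta)/(q+\eta)^3<0$. As $\eta\downarrow0$, we have $\eta w_\eta(q)\to(1-q)/q$, and $\eta w_\eta(q)\le2/q$ throughout. Since $\Lambda$ is unchanged when $w$ is multiplied by a positive constant, dominated convergence gives

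$$\Lambda(w_\eta)\to\frac{\int_0^1\sqrt{(1-q)/q}\,{\rm d}q}{\big(2\int_0^1(1-q)\,{\rm d}q\big)^{1/2}}=\frac\pi2.$$

This completes the proof. ∎
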